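# A short proof of the mean squared error formula for weighted prediction in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle, Hall and Apanasovich (2009) found the asymptotic mean squared error of the weighted least-squares predictor in functional linear regression, allowing the weights to come from an incorrect variance model. We give a short, elementary proof of their theorem. When the principal component scores are orthonormalised with respect to the weight, and the omitted scores are counted as noise, the result follows from one matrix identity and three variance calculations. The inverse design matrix is not expanded in a series, and heteroscedasticity needs no separate treatment. The proof uses only four moments of the scores, and permits any divergent frequency cut-off of smaller order than the square root of sample size.

**Keywords**: Functional linear regression; Gram–Schmidt orthonormalisation; heteroscedasticity; mean squared error; principal components; series estimator; weighted least squares.

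## 1 Introduction

In functional linear regression a scalar $Y$ is related to a random function $X$, on a compact interval $\mathcal I$, by

$$Y=\alpha+\int_{\mathcal I}\beta\,X+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1}$$

To predict the response at a curve $x$ one estimates $\mu(x)=\alpha+\int_{\mathcal I}\beta\,x$, usually by regressing $Y$ on the first $r$ principal component scores of $X$. If the error variance $\sigma(X)^2$ is not constant, it is natural to weight the regression by the reciprocal of a working variance $\tau(X)^2$.

Delaigle, Hall and Apanasovich (2009, Theorem 3.1), referred to below as DHA, showed that the first-order effect of weighting is captured by the single number

$$\rho^2=\frac{E\{\sigma(X)^2\,\tau(X)^{-4}\}}{[E\{\tau(X)^{-2}\}]^2}, \tag{2}$$

which multiplies the variance of the predictor and does not enter its bias. Their proof begins with homoscedastic errors. It expands the inverse of the design matrix in a Neumann series, to an order that must be larger the faster $r$ grows, and calls on a moment estimate for each term. The passage to heteroscedastic errors is then outlined in two further stages, by way of an auxiliary model.

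This paper gives a direct proof in which $\sigma$ and $\tau$ are general from the start. We write the prediction error exactly as the sum of the bias, an average of independent variables and one remainder. The remainder is linear in errors that are centred given the design, and so a single conditional variance calculation disposes of it. Section 2 defines the predictor and section 3 states the theorem, which is proved in section 5 without appeal to any result from the literature. The remaining sections are complements on which the proof does not depend. Section 4 gives two examples that delimit the theorem, and section 6 extends it to $r=o(n)$, where $n$ is sample size.

The tools we use are well established. Normalising the population design matrix, bounding its sampling error in Frobenius norm and conditioning on the design are standard steps in series regression. The closest earlier argument known to us is that of Newey (1997); see also Belloni *et al.* (2015, Lemma 4.1) and Chen and Christensen (2015). In those papers truncation error is a separate term, and the analysis rests on uniform bounds for it and for the regressors. Such bounds are unavailable here, for instance when $X$ is Gaussian. Instead we absorb the omitted regressors into the error, as Breiman and Freedman (1983) and Leeb (2008) did for Gaussian designs. Our contribution is to combine these devices with the observation that weighted orthonormalisation merely rescales all but finitely many scores. The ratio (2) is a scalar form of the sandwich variance of Eicker (1963) and White (1980). For unweighted prediction with an estimated basis, see Cai and Hall (2006) and Cardot *et al.* (2007).

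## 2 Methodology

### 2.1 Principal component scores

Let $(X_{[1]},Y_1),\ldots,(X_{[n]},Y_n)$ be independent copies of the pair $(X,Y)$ at (1), where $E\int_{\mathcal I}X^2<\infty$. Let $\psi_1,\psi_2,\ldots$ be an orthonormal basis of eigenfunctions of the covariance operator of $X$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots>0$. As in the theorem of DHA, the basis and the function $\tau$ are known. Write $X_j$, $X_{ij}$, $x_j$ and $b_j$ for the coefficients of $\psi_j$ in $X$, $X_{[i]}$, $x$ and $\beta$, respectively. Then $\operatorname{var}(X_j)=\theta_j$ and $\mu(x)=\alpha+\sum_jb_jx_j$. Put

$$c_r=\sum_{j=1}^r\theta_j^{-1}x_j^2,\qquad B_r=\sum_{j=r+1}^\infty b_j\,x_j .$$

### 2.2 The weighted predictor

Define $w=\tau(X)^{-2}$ and $w_i=\tau(X_{[i]})^{-2}$. The predictor is $\bar\mu_w(x)=\hat\alpha+\sum_{j\le r}\hat b_jx_j$, where $(\hat\alpha,\hat b_1,\ldots,\hat b_r)$ minimises

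$$\sum_{i=1}^n w_i\Big(Y_i-\alpha-\sum_{j=1}^r b_jX_{ij}\Big)^2 . \tag{3}$$

Minimising first over $\alpha$ centres each variable at its weighted sample mean, and gives the form of the predictor used by DHA.

Translating all curves, including $x$, by a common function changes only the intercept. We follow DHA in placing the origin so that $E(wX)=0$. All scores, including the $x_j$, are measured from this origin.

## 3 Theoretical properties

We impose the following conditions:

$$\begin{gathered}\epsilon=\sigma(X)\,\delta,\text{ with }\delta\text{ independent of }X,\ E(\delta)=0\text{ and }E(\delta^2)=1;\text{ and, for a fixed }t,\\ \sigma(X)\text{ and }\tau(X)\text{ are functions of }X_1,\ldots,X_t,\text{ with squares bounded away from }0\text{ and }\infty;\end{gathered} \tag{4}$$

$$X_1,X_2,\ldots\text{ are independent}; \tag{5}$$

$$\sum_{j=1}^\infty\theta_j^{-1}x_j^2=\infty,\qquad\int_{\mathcal I}\beta^2<\infty; \tag{6}$$

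$$r=r(n)\to\infty,\qquad r^2/n\to0; \tag{7}$$

$$\sup_{j\ge1}\theta_j^{-2}E(X_j^4)<\infty . \tag{8}$$

Conditions (4)–(6) are (17), (19) and (20) of DHA, with $t$ denoting the largest index on which $\sigma$ or $\tau$ depends. Conditions (7) and (8) are weaker than their (21) and (22), which ask for $r=O(n^{(1/2)-\eta})$ with $\eta>0$, and for moments of every order.

**Theorem 3.1.** *Assume* (4)–(8). *There are events $\mathcal E_n$, determined by the scores $X_{ij}$ with $i\le n$ and $j\le r$, such that $P(\mathcal E_n)\to1$ and, on $\mathcal E_n$, the minimiser of* (3) *is unique and*

$$\bar\mu_w(x)-\mu(x)=V-B_r+R. \tag{9}$$

*Here $V$ is an average of $n$ independent, identically distributed, centred variables, $E(V^2)\sim\rho^2c_r/n$, and $E(R^2)=o(c_r/n)$. Moreover,*

$$E\big[\{\bar\mu_w(x)-\mu(x)\}^2\,\big|\,\mathcal E_n\big]=\{1+o(1)\}\,\frac{\rho^2}{n}\sum_{j=1}^r\theta_j^{-1}x_j^2+\Big(\sum_{j=r+1}^\infty b_jx_j\Big)^2 . \tag{10}$$

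We make three comments on this statement.

(i) It contains the theorem of DHA, which asserts that the asymptotic mean squared error equals $\rho^2c_r/n+B_r^2$. The sense in which they establish this, at their (32) and (35), is that (9) holds with $E(V^2)\sim\rho^2c_r/n$ and with a remainder that is negligible in probability. Here the remainder is negligible in mean square, which yields (10) as well.

(ii) Some qualification of "mean squared error," such as the conditioning in (10), is unavoidable. Under the assumptions of DHA the unconditional mean squared error can be infinite; see section 4.1.

(iii) The restriction $r^2/n\to0$ enters the proof through just one estimate. If a published eigenvalue bound is admitted, the same argument gives the following result. Section 4.2 shows that it does not extend to $r$ proportional to $n$.

**Proposition 3.2.** *Theorem* 3.1 *remains true if, in* (7), *$r^2/n\to0$ is replaced by $r/n\to0$.*

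## 4 Illustrations

In both examples $\alpha=0$, $\beta=0$ and $\sigma=\tau=1$, so that $\rho^2=1$ and $B_r=0$.

### 4.1 Infinite unconditional mean squared error

Take $x_j=j^{-1}$ and $X_j=j^{-1}\zeta_j\exp(-1/U_j)$, where the $\zeta_j$ are symmetric random signs, the $U_j$ are uniform on $(0,1)$, and all are independent. Then (4)–(6) hold, and $\int_{\mathcal I} X^2$ and the standardised scores are uniformly bounded. The scores have no atoms, so for $n>r$ the predictor is almost surely unique.

It has the form $\sum_i\ell_iY_i$, where the $\ell_i$ depend only on the design. Since least squares reproduces linear functions, $\sum_i\ell_iX_{i1}=x_1=1$. The mean squared error given the design is therefore $\sum_i\ell_i^2\ge(\sum_iX_{i1}^2)^{-1}$. For $0<u<1$, the event that $|X_{i1}|\le\exp(-1/u)$ for all $i$ has probability $u^n$. Hence the unconditional mean squared error is at least $n^{-1}u^n\exp(2/u)$, and letting $u\downarrow0$ shows that it is infinite.

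### 4.2 Cut-off proportional to sample size

Let $X$ be Gaussian, assume (6), and let $r/n\to\lambda\in(0,1)$. Put $v=(\theta_j^{-1/2}x_j)_{j\le r}$. Write $m$ for the sample mean of the vectors $(\theta_j^{-1/2}X_{ij})_{j\le r}$, and $S$ for their matrix of centred sums of squares and products. The mean squared error given the design is $n^{-1}+(v-m)^{\mathrm T}S^{-1}(v-m)$.

The matrix $S$ is standard Wishart on $n-1$ degrees of freedom and is independent of $m$. The quadratic form thus equals $\|v-m\|^2$ divided by a $\chi^2_{n-r}$ variable. As $\|v\|^2=c_r\to\infty$ and $E\|m\|^2=r/n$, the mean squared error given the design is $\{1+o_p(1)\}\,c_r/\{n(1-\lambda)\}$, and (10) fails. This is the familiar variance inflation studied by Breiman and Freedman (1983).

## 5 Proof of Theorem

Multiplying $w$ by a constant changes neither the predictor nor $\rho^2$. We may therefore assume that $E(w)=1$, so that $\rho^2=E\{w^2\sigma(X)^2\}$. Take $n$ large enough that $r>t$. Write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

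First we choose coordinates. The variables $1,X_1,X_2,\ldots$ are linearly independent, by (5). Apply the Gram–Schmidt procedure to them, in the inner product $\langle f,g\rangle=E(wfg)$, obtaining $Z_0,Z_1,\ldots$. Each $Z_j$ is an affine function of $X_1,\ldots,X_j$, not depending on $n$. Let $z_j$ be the same function of $x_1,\ldots,x_j$.

If $j>t$ then $X_j$ is independent of $(w,X_1,\ldots,X_{j-1})$, and $E(X_j)=E(wX_j)=0$. So $X_j$ is already orthogonal to its predecessors, and has squared norm $\theta_j$. That is,

$$Z_j=\theta_j^{-1/2}X_j,\qquad z_j=\theta_j^{-1/2}x_j\qquad\text{for }j>t. \tag{11}$$

Put $Z=(Z_0,\ldots,Z_r)^{\mathrm T}$ and $z=(z_0,\ldots,z_r)^{\mathrm T}$. Then $E(wZZ^{\mathrm T})=I$ and, by (6), (8) and (11), $\sup_jE(Z_j^4)<\infty$ and $\|z\|^2=c_r+O(1)\sim c_r$. For a nonrandom vector $\gamma$ we have

$$Y=\gamma^{\mathrm T}Z+e,\qquad\mu(x)=\gamma^{\mathrm T}z+B_r,\qquad\text{where}\quad e=\sigma(X)\,\delta+\sum_{j>r}b_jX_j .$$

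Now $w$ and $\sigma(X)$ are functions of $Z$, while $Z$, $\delta$ and $\sum_{j>r}b_jX_j$ are independent. Therefore

$$E(e\mid Z)=0,\qquad E(e^2\mid Z)=\sigma(X)^2+d_r,\qquad\text{where}\quad d_r=\sum_{j>r}b_j^2\theta_j\to0. \tag{12}$$

Next we derive (9). Let $(Z_{[i]},e_i)$ be the value of $(Z,e)$ for the $i$th observation, and define

$$G=\frac1n\sum_{i=1}^nw_iZ_{[i]}Z_{[i]}^{\mathrm T},\qquad A=G-I,\qquad\xi=\frac1n\sum_{i=1}^nw_ie_iZ_{[i]} .$$

Each entry of $A$ is an average of independent centred variables, so

$$E\|A\|^2=\frac1n\sum_{j,k=0}^r\operatorname{var}(wZ_jZ_k)=O(r^2/n)\to0. \tag{13}$$

Let $\mathcal E_n$ be the event that every eigenvalue of $G$ is at least $\frac12$. It occurs whenever $\|A\|\le\frac12$, and so $P(\mathcal E_n^{\mathrm c})\le4E\|A\|^2\to0$. On $\mathcal E_n$ the normal equations for (3), in the new coordinates, have the unique solution $\hat\gamma=\gamma+G^{-1}\xi$, and $\bar\mu_w(x)=\hat\gamma^{\mathrm T}z$. Put

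$$V=z^{\mathrm T}\xi,\qquad R=-a^{\mathrm T}\xi,\qquad\text{where }a=G^{-1}Az\text{ on }\mathcal E_n\text{ and }a=z\text{ on }\mathcal E_n^{\mathrm c}.$$

The identity $G^{-1}z=z-G^{-1}Az$ gives (9) on $\mathcal E_n$. On $\mathcal E_n^{\mathrm c}$ we have $V+R=0$.

By (12), $V$ is an average of independent copies of the centred variable $we\,z^{\mathrm T}Z$, and $nE(V^2)=E\{q\,(z^{\mathrm T}Z)^2\}$, where $q=w^2\{\sigma(X)^2+d_r\}$ is uniformly bounded. Write $z^{\mathrm T}Z=L+M$, where $L=\sum_{j\le t}z_jZ_j$ does not depend on $n$. By (5) and (11), $M$ is independent of $(q,L)$, with mean zero and variance $c_r-c_t$. Hence

$$nE(V^2)=E(qL^2)+E(q)\,(c_r-c_t)=O(1)+\{\rho^2+o(1)\}\,c_r\sim\rho^2c_r . \tag{14}$$

To bound $R$, condition on $\mathcal F=(Z_{[1]},\ldots,Z_{[n]})$, which fixes $a$ and the $w_i$. By (12), the $e_i$ are then independent and centred, and $w_iE(e_i^2\mid\mathcal F)\le C$ for a constant $C$. Thus $E(R\mid\mathcal F)=0$ and

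$$nE(R^2\mid\mathcal F)\le\frac Cn\sum_{i=1}^nw_i\,(a^{\mathrm T}Z_{[i]})^2=C\,a^{\mathrm T}Ga .$$

On $\mathcal E_n$ we have $a^{\mathrm T}Ga=(Az)^{\mathrm T}G^{-1}Az\le2\|Az\|^2$. On $\mathcal E_n^{\mathrm c}$ we have $a^{\mathrm T}Ga=\|z\|^2+z^{\mathrm T}Az\le2\|z\|^2+2\|Az\|^2$. Consequently

$$nE(R^2)\le2C\,\big\{E\|Az\|^2+\|z\|^2P(\mathcal E_n^{\mathrm c})\big\}. \tag{15}$$

The right-hand side is at most $10\,C\,\|z\|^2E\|A\|^2$, which is $o(c_r)$ by (13).

Finally, $V+R$ has mean zero and vanishes off $\mathcal E_n$. By (9), the left-hand side of (10) therefore equals $E\{(V+R)^2\}/P(\mathcal E_n)+B_r^2$. By (14), the bound on $E(R^2)$ and the triangle inequality in $L^2$, the first term is asymptotic to $\rho^2c_r/n$. This proves (10). $\square$

## 6 Proof of Proposition

The derivations of (9), (14) and (15) did not use $r^2/n\to0$. It is therefore enough to show that $E\|Az\|^2=o(c_r)$ and $P(\mathcal E_n)\to1$ when $r/n\to0$.

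Let $u=(u_0,\ldots,u_r)^{\mathrm T}$ be nonrandom. The Cauchy–Schwarz inequality, and the independence of the centred variables at (11), give respectively

$$E\Big(\sum_{j\le t}u_jZ_j\Big)^4\le\|u\|^4\,E\Big(\sum_{j\le t}Z_j^2\Big)^2,\qquad E\Big(\sum_{t<j\le r}u_jZ_j\Big)^4\le\|u\|^4\Big\{3+\sup_jE(Z_j^4)\Big\}.$$

Since $w$ is bounded, there is a constant $h>1$, depending on neither $r$ nor $u$, such that

$$E\{w^2(u^{\mathrm T}Z)^4\}\le h^2\|u\|^4. \tag{16}$$

By (16) and the Cauchy–Schwarz inequality,

$$E\|Az\|^2=\frac1n\sum_{j=0}^r\operatorname{var}(wZ_j\,z^{\mathrm T}Z)\le\frac{(r+1)\,h^2\|z\|^2}{n}=o(c_r).$$

For the eigenvalues we use the following result of Oliveira (2016; Theorem 3.1 of the arXiv version). Let $W_1,\ldots,W_n$ be independent copies of a random $p$-vector $W$ satisfying $E(WW^{\mathrm T})=I$ and $E(u^{\mathrm T}W)^4\le h^2\|u\|^4$ for all $u$, where $h>1$. Then, for $0<\kappa<1$ and with probability at least $1-\kappa$, the smallest eigenvalue of $n^{-1}\sum_iW_iW_i^{\mathrm T}$ is at least

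$$1-C_0\,h\,[\{p+2\log(2/\kappa)\}/n]^{1/2},$$

where $C_0$ is an absolute constant. By (16) this applies to $W=w^{1/2}Z$, with $p=r+1$. Taking $\kappa=n^{-1}$ shows that $P(\mathcal E_n)\to1$. $\square$
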